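# Sharp Error Exponents for Networked Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local datasets linked by a similarity network can be pooled by generalized total variation (GTV) minimization. Under a sampling condition with constant $L>1$, SarcheshmehPour, Tian, Zhang and Jung bounded the deviation of this method from cluster-wise training by a multiple of $(L-1)^{-2}$. We determine the optimal exponent under the same assumptions. It is $1$ for general norm penalties, and the $\ell_1$ penalty attains it. For the network Lasso it is $3/4$, and it drops to $1/2$ when the cluster graph has bounded chromatic number. The upper bounds are dimension-free. The lower bounds hold in the plane, for every value of the regularization parameter. We also give a constrained form of GTV minimization whose error stays bounded as $L\to1$. It is minimax optimal up to an absolute constant for every norm, even among methods that know the clusters.

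## 1 Introduction

Sensors, phones and hospitals often hold datasets that are too small for separate training and too heterogeneous for a single shared model. Networked federated learning (FL) handles such data with a graph whose edges join similar datasets. GTV minimization trains one model per node and penalizes differences along edges [1]. With the Euclidean penalty it is the network Lasso (nLasso) [2].

When only some datasets are accessible, the other nodes inherit their models from their neighbours. This works if links inside a cluster outweigh links across its boundary by a factor $L>1$. The margin $L-1$ can be small. A single unobserved node with $d+1$ unit-weight edges inside its cluster and $d$ leaving it forces $L-1\le 1/d$. The main theorem of [1] then carries a factor $d^2$. We determine how much of this loss is real, and whether another method can avoid it.

### 1.1 Related Work

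Our starting point is [1, Theorem 1]. Its sampling condition is a variant of the network compatibility condition of [3]. For absolute-error losses, the bounds in [3, 4, 5] are inversely proportional to the margin, as are the usual null space bounds of compressed sensing [6, Ch. 4]. Our bound for general norms adapts that standard argument. We know of no earlier bound with an exponent below one under this condition on general graphs, and of no matching lower bounds.

Later analyses use other hypotheses. The journal version [7] of [1] treats well-connected clusters, and [8] gives conditions for exact cluster recovery. Stochastic rates with data at every node appear in [9, 10]. The squared penalty is studied in [11], and large-dimensional least squares in [12]. Pointwise formulas for scalar total variation denoising are given in [13].

The closest precedent for a fractional exponent is the geometric median, which corresponds to one free node with fixed neighbours. Minsker's bound for it has exponent $1/2$ in Hilbert spaces and $1$ in Banach spaces [14]. Our results show that networks can amplify errors beyond the Hilbert space value.

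We borrow two further ideas. Radial test fields come from monotonicity formulas for stationary networks [15]. The selection rule in Algorithm 1 is a network version of the metric majority rule of [16, 17].

### 1.2 Contribution

- We lower the exponent in [1, Theorem 1] from $2$ to $1$ for all norms, and to $3/4$ for nLasso. Only the regularization parameter changes (Theorem 1).
- We construct networks showing that these exponents are optimal (Theorem 2).
- We remove the dependence on the margin with a constrained method, and prove that it is minimax optimal (Theorem 3).

The table lists errors in the unit $\Gamma$ of (4), for $\varepsilon=L-1\le1$. Here $\chi\ge2$ bounds the chromatic number of the cluster graph.

| Method | Upper bound | Worst-case lower bound |
|---|---|---|
| Any norm, as analyzed in [1] | $8L\varepsilon^{-2}$ | none given |
| Any norm | $\varepsilon^{-1}$ | $c\,\varepsilon^{-1}$ for $\ell_1$ |
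| nLasso | $9\varepsilon^{-3/4}$ | $\varepsilon^{-3/4+o(1)}$ |
| nLasso, bounded $\chi$ | $9(\chi/\varepsilon)^{1/2}$ | $c\,\varepsilon^{-1/2}$ |
| Algorithm 1, any norm | $12/L$ | $1/(2L)$ for every method |

**Notation.** We write $|\cdot|$ for the Euclidean norm, $(t)_+=\max\{t,0\}$, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. In statements of results, $c,c'$ are positive absolute constants.

## 2 Problem Formulation

The empirical graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and undirected, with edge weights $A_{ij}>0$. Every node holds a dataset. Only those in a training set $\mathcal M\subseteq\mathcal V$ of size $M\ge1$ are accessible.

### 2.1 Networked Models

Node $i$ has a weight vector $w_i\in\mathbb R^n$ and a local loss $\mathcal L_i:\mathbb R^n\to\mathbb R$. For networked weights $w=(w_i)_{i\in\mathcal V}$, put $\|w\|_{\mathcal M}=(\sum_{i\in\mathcal M}|w_i|^2)^{1/2}$.

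An unknown partition $\mathcal P$ divides $\mathcal V$ into clusters. The benchmark $\bar w$ assigns to each node of a cluster $\mathcal C$ the minimizer of $\sum_{i\in\mathcal C}\mathcal L_i$. Edges between different clusters are *boundary* edges, and the others are *interior* edges. The *cluster graph* has one vertex per cluster, with two clusters adjacent if an edge joins them.

### 2.2 Generalized Total Variation Minimization

Given a norm $\phi$ on $\mathbb R^n$, define

$$\|w\|_{\rm GTV}=\sum_{\{i,j\}\in\mathcal E}A_{ij}\,\phi(w_i-w_j)=\|w\|_\partial+\|w\|_{\rm in}. \tag{1}$$

The last two terms collect the boundary and the interior edges. For scalar signals we use the same symbols, with the absolute value in place of $\phi$. GTV minimization with parameter $\lambda>0$ is

$$\hat w\in\arg\min_w\ \sum_{i\in\mathcal M}\mathcal L_i(w_i)+\lambda\|w\|_{\rm GTV}. \tag{2}$$

## 3 A Constrained Networked Learning Algorithm

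Problem (2) can be solved by the primal-dual method of [1]. Our first two theorems concern its exact solutions. The third concerns the following alternative, which locates each model roughly before minimizing the GTV.

**Algorithm 1** (Constrained GTV minimization)

*Input:* $\mathcal G$, the losses $\mathcal L_j$ for $j\in\mathcal M$, the norm $\phi$, and a radius $\delta>0$.

1. For each $j\in\mathcal M$, compute $y_j=\arg\min\mathcal L_j$.
2. For each $j\in\mathcal M$, find a scalar signal $t^{(j)}$ of least total variation subject to $t^{(j)}_l=|y_l-y_j|$ for all $l\in\mathcal M$.
3. For each $i\in\mathcal V$, choose $j(i)\in\arg\min_{j\in\mathcal M}t^{(j)}_i$.
4. Return a minimizer of $\|w\|_{\rm GTV}$ subject to $|w_i-y_{j(i)}|\le3\delta$ for all $i\in\mathcal V$.

Ties are broken arbitrarily. After local training, the algorithm solves $M$ linear programs and one convex program.

## 4 Statistical Aspects

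We use the three assumptions of [1], except that we do not need its restriction $C>1$.

**Assumption 1** (Smooth and convex loss). Each $\mathcal L_i$ is twice continuously differentiable, and $\nabla^2\mathcal L_i\succeq2C\,I$ for some $C>0$.

**Assumption 2** (Clustering). For some $U>0$, we have $|\nabla\mathcal L_i(\bar w_i)|\le U$ at every node.

**Assumption 3** (Sampling condition). For some $L>1$ and $K>0$, all networked weights satisfy

$$L\|w\|_\partial\le K\|w\|_{\mathcal M}+\|w\|_{\rm in}. \tag{3}$$

We define the margin $\varepsilon$, the error unit $\Gamma$ and the rescaled regularization parameter $\mu$ by

$$\varepsilon=L-1,\qquad \Gamma=\frac{UK\sqrt M}{C},\qquad \lambda=\mu\,\frac{U\sqrt M}{K}. \tag{4}$$

In this notation, [1, Theorem 1] takes $\mu=L$ and gives $\|\hat w-\bar w\|_{\rm GTV}\le8L\Gamma/\varepsilon^2$.

Let $\chi\in\{1,2,\dots,\infty\}$ be any upper bound on the chromatic number of the cluster graph. One may take $\chi=|\mathcal P|$, or $\chi=\infty$ if nothing is known. Put

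$$\Theta=\min\{\chi,\varepsilon^{-1/2}\},\qquad \Psi=\sqrt{\Theta/\varepsilon}=\min\big\{(\chi/\varepsilon)^{1/2},\ \varepsilon^{-3/4}\big\}.$$

**Theorem 1.** *Under Assumptions 1–3, every solution of (2) satisfies the following.*

*(a) For any norm $\phi$ and $\mu=(L+1)/2$,*
$$\|\hat w-\bar w\|_{\rm GTV}\le\frac{UK\sqrt M}{C(L-1)}.$$

*(b) For the Euclidean norm, $L\le2$ and $\mu=1/\Psi$,*
$$\|\hat w-\bar w\|_{\rm GTV}\le\frac{9UK\sqrt M}{C}\,\min\Big\{\sqrt{\frac{\chi}{L-1}},\ \frac1{(L-1)^{3/4}}\Big\}.$$

No choice of $\lambda$ based on the constants of the problem improves these exponents.

**Theorem 2.** *Fix $U,C,K>0$, $1<L\le2$, $\chi\ge2$ and $n=2$. There is $M_0=M_0(L,\chi)$ such that the following holds for every $M\ge M_0$ and every $\lambda>0$. In each case below there is an instance with $M$ training nodes that satisfies Assumptions 1–3 and for which (2) has a unique solution.*

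*(a) For $\phi=\|\cdot\|_1$, the instance has at most two clusters and*
$$\|\hat w-\bar w\|_{\rm GTV}\ge\Gamma/(768\,\varepsilon).$$

*(b) For the Euclidean norm, the cluster graph has chromatic number at most $\chi$ and*
$$\|\hat w-\bar w\|_{\rm GTV}\ge c\,\Gamma\,\Psi\,\exp\big(-c'\sqrt{\log\Theta}\big).$$

For the $\ell_1$ penalty, and for nLasso with bounded $\chi$, the two theorems agree up to constants. For unrestricted nLasso they identify the exponent $3/4$, but leave a factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$ open.

The small regularization parameter in Theorem 1(b) is essential. With the choice $\mu=L$ of [1], Prototype II in Appendix B has nLasso error at least $\Gamma/(144\varepsilon)$.

The growth as $L\to1$ is caused by the estimator (2), and Algorithm 1 avoids it. Let $B$ be the total weight of the boundary edges, and let $\rho=\max_{|v|=1}\phi(v)$.

**Theorem 3.** *(a) Let Assumptions 1–3 hold, and let every connected component of $\mathcal G$ meet $\mathcal M$. For any norm $\phi$, the output $\hat w$ of Algorithm 1 with $\delta=U/(2C)$ satisfies*
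$$\max_{i\in\mathcal V}|\hat w_i-\bar w_i|\le\frac{3U}{C},\qquad \|\hat w-\bar w\|_{\rm GTV}\le\frac{12\rho BU}{C}\le\frac{12\,\Gamma}{L}.$$

*(b) Fix any norm, $U,C,K>0$, $L>1$ and even $M$. Every method that sees only $\mathcal G$, $\mathcal P$ and the training losses has expected GTV error at least $\Gamma/(2L)$ on some instance satisfying the hypotheses of (a).*

The condition on components costs nothing for the GTV bound. By (3), a component without training nodes has no boundary edges, so any constant estimate has zero GTV error on it. Algorithm 1 needs neither $K$ nor $L$. For $L\ge2$, Theorems 1(a) and 3(b) show that (2) is already within a factor $4$ of the minimax error.

## 5 Worst-Case Examples

The networks behind Theorem 2 have explicit solutions. We describe the main one informally here and verify it in Appendix B.

Think of each edge as a string whose tension equals its weight. Suppose a boundary edge pulls a node away from two slightly misplaced training nodes. The two interior strings are not parallel, so part of their tension cancels. The node moves a distance of order $\varepsilon^{-1/2}$. This is the geometric median effect.

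To go further, we stop such nodes at a distance of about $\varepsilon^{-1/4}$ and use the leftover force to drive a chain of rhombi. Each rhombus acts as a lever, trading force for distance. The last nodes reach distance $\varepsilon^{-3/4+o(1)}$.

A single chain would need a much larger $K$ in (3). We therefore place many copies on a grid and join them along rows and columns. Boundary edges cancel between copies, so any one signal can overload only a few of them. This is where the chromatic number enters.

## 6 Conclusion

Under the assumptions of [1], the optimal margin exponent of GTV minimization depends on the penalty norm and on the cluster graph. A constrained method has exponent zero and attains the minimax error. Two questions remain open: the exact subpolynomial factor for nLasso with many clusters, and whether choosing $\lambda$ from the observed data can improve the exponents of (2).

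## References

[1] Y. SarcheshmehPour, Y. Tian, L. Zhang, A. Jung, "Networked federated multi-task learning," preprint, 2021.

[2] D. Hallac, J. Leskovec, S. Boyd, "Network lasso: Clustering and optimization in large graphs," *Proc. SIGKDD*, 2015.

[3] A. Jung, N. Tran, A. Mara, "When is network Lasso accurate?" *Front. Appl. Math. Stat.*, vol. 3, 2018.

[4] N. Tran, S. Basirian, A. Jung, "When is network Lasso accurate: The vector case," arXiv:1710.03942.

[5] A. Jung, N. Tran, "Localized linear regression in networked data," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[6] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] Y. SarcheshmehPour, Y. Tian, L. Zhang, A. Jung, "Clustered federated learning via generalized total variation minimization," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2105.12769.

[8] S. Yagishita, J. Gotoh, "Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension," arXiv:2012.07491.

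[9] J.-C. Hütter, P. Rigollet, "Optimal rates for total variation denoising," *Proc. COLT*, 2016.

[10] H. Wang, X. Zhao, W. Lin, "Heterogeneous federated learning on a graph," arXiv:2209.08737.

[11] A. Jung, "Analysis of total variation minimization for clustered federated learning," arXiv:2403.06298.

[12] E. Schnoor, M. Tiomoko, A. Jung, "A large-dimensional analysis of least-squares federated learning via generalized total variation minimization," arXiv:2610.20075.

[13] S. Chatterjee, D. Ghoshal, "Pointwise minmax representations for total variation denoising on graphs," arXiv:2611.25287.

[14] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, vol. 21, 2015.

[15] W. K. Allard, F. J. Almgren, "The structure of stationary one dimensional varifolds with positive density," *Invent. Math.*, vol. 34, 1976.

[16] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

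[17] D. Hsu, S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

## A Proof of Theorem 1

We test the optimality condition against radial functions of the error. The identity map gives part (a). For part (b), we build a test field whose interior contribution controls both a vector signal and a bounded scalar signal. We then apply (3) to each of them.

**Normalization.** Let $\delta=U/(2C)$. Divide the weight vectors by $\delta$, replace $\mathcal L_i$ by $\mathcal L_i(\delta\,\cdot)/(U\delta)$, and divide the edge weights by $K\sqrt M$. With $\|w\|_{\rm rms}=\|w\|_{\mathcal M}/\sqrt M$, the assumptions become

$$\nabla^2\mathcal L_i\succeq I,\qquad|\nabla\mathcal L_i(\bar w_i)|\le1,\qquad L\|w\|_\partial\le\|w\|_{\rm rms}+\|w\|_{\rm in}. \tag{5}$$

Problem (2) becomes

$$\min_w\ \frac1{\mu M}\sum_{i\in\mathcal M}\mathcal L_i(w_i)+\|w\|_{\rm GTV}. \tag{6}$$

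This rescaling is reversible, and the original GTV error is $\Gamma/2$ times the normalized one.

Write $z=\hat w-\bar w$ and $r_i=|z_i|$. Optimality gives subgradients $u_{ij}=-u_{ji}\in\partial\phi(\hat w_i-\hat w_j)$ with

$$\frac{\mathbf 1\{i\in\mathcal M\}}{\mu M}\nabla\mathcal L_i(\hat w_i)+\sum_jA_{ij}u_{ij}=0\qquad(i\in\mathcal V). \tag{7}$$

On interior edges, $u_{ij}\in\partial\phi(z_i-z_j)$. By (5), $\langle\nabla\mathcal L_i(\hat w_i),z_i\rangle\ge r_i^2-r_i$.

Take a function $h\ge0$ with $h(0)=0$. Put $F_i=h(r_i)z_i/r_i$, with $F_i=0$ if $r_i=0$. Pairing (7) with $F_i$ and summing over $i$ yields

$$\frac1{\mu M}\sum_{i\in\mathcal M}(r_i-1)h(r_i)+\sum_{\{i,j\}\text{ interior}}A_{ij}\langle u_{ij},F_i-F_j\rangle\le\|F\|_\partial. \tag{8}$$

**Step 1: general norms.** Take $h(r)=r$ and let $x=\|z\|_{\rm rms}$. The mean of $r_i$ over $\mathcal M$ is at most $x$, so (8) gives $\|z\|_{\rm in}\le\|z\|_\partial+(x-x^2)/\mu$. Hence

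$$\|z\|_{\rm GTV}\le2\|z\|_\partial+\frac{x-x^2}{\mu}\le2\|z\|_\partial+\frac1{4\mu}. \tag{9}$$

The same bound on $\|z\|_{\rm in}$ and (5) give $\varepsilon\|z\|_\partial\le x+(x-x^2)/\mu$. For $\mu=(2+\varepsilon)/2$, the first inequality in (9) then yields

$$\|z\|_{\rm GTV}\le(4x-2x^2)/\varepsilon\le2/\varepsilon .$$

This proves (a). From now on $\phi$ is Euclidean and $\varepsilon\le1$.

**Step 2: the test field.** Fix $R\ge\sqrt2$. For $r\ge0$, let $t=\min\{\max\{r,1\},R\}$ and define

$$h_1(r)=(r-R)_+,\qquad h_2(r)=\frac{t^2-1}{R},\qquad h=h_1+h_2,\qquad g(r)=\frac{(t-1/t)^2}{R}.$$

We have $h_2-g=(1-t^{-2})/R$. Also, $h$ vanishes on $[0,1]$ and has slope at most $2$. Therefore

$$0\le g\le R,\qquad 0\le h_2-g\le\frac1R,\qquad (r-1)h\ge\frac{h^2}2\ge\frac{h_1^2+g^2}{2}. \tag{10}$$

For $a\in\mathbb R^n$, let $F(a)=h(|a|)a/|a|$ and $S(a)=h_1(|a|)a/|a|$. Both maps vanish on the unit ball.

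**Lemma 1.** *For $a\ne b$ and $v=(a-b)/|a-b|$,*
$$\langle v,F(a)-F(b)\rangle\ge|S(a)-S(b)|+\big|g(|a|)-g(|b|)\big|.$$

*Proof.* The maps are Lipschitz, and they are smooth away from the spheres of radii $1$ and $R$. The segment from $b$ to $a$ meets these spheres in finitely many points. By integration along the segment, it suffices to show at every other point $y$ that

$$\langle v,DF(y)v\rangle\ge|DS(y)v|+\gamma\,g'(r),\qquad r=|y|,\quad\gamma=|\langle v,y\rangle|/r.$$

For $r<1$ all derivatives vanish. For $r>1$, the left side equals $h'(r)\gamma^2+(h(r)/r)(1-\gamma^2)$.

If $1<r<R$, then $DS=0$, and the inequality of arithmetic and geometric means gives

$$R\langle v,DFv\rangle=(r+1/r)\gamma^2+(r-1/r)\ge2\gamma r\sqrt{1-r^{-4}}\ge2\gamma r(1-r^{-4})=R\gamma g'(r).$$

If $r>R$, then $g'=0$. Put $\tau=R/r$ and $m=\langle v,DSv\rangle=\gamma^2+(1-\tau)(1-\gamma^2)$. Since $m\ge\gamma^2$ and $\tau\le1$,

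$$|DSv|^2=\gamma^2+(1-\tau)^2(1-\gamma^2)=m^2+\tau^2\gamma^2(1-\gamma^2)\le\Big(m+\frac\tau2(1-\gamma^2)\Big)^2.$$

On the other hand, $\langle v,DFv\rangle=m+(h_2(R)/r)(1-\gamma^2)$, and $h_2(R)=R-1/R\ge R/2$. ∎

We now write $F$, $S$ and $g$ for the signals $F(z_i)$, $S(z_i)$ and $g(r_i)$.

**Step 3: a node-wise sampling condition.** The last inequality in (5) holds for scalar signals, as one sees by multiplying them by a unit vector. Let $b_i$ be the total weight of the boundary edges at $i$. Apply (5) to a signal given by independent uniform signs on the clusters, and take expectations. This gives

$$\sum_ib_i\le2/L\le2. \tag{11}$$

We claim that

$$\sum_ib_ig_i\le\sqrt\kappa\,\|g\|_{\rm rms}+\|g\|_{\rm in}+\eta \tag{12}$$

holds with $(\kappa,\eta)=(\chi,0)$ if $\chi<\infty$, and with $(\kappa,\eta)=(1/p,\,2pR)$ for every $p\in(0,1]$.

For the first choice, colour the cluster graph properly with $\chi$ colours. Let $g^{(l)}$ equal $g$ on clusters of colour $l$ and zero elsewhere. Then

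$$\sum_l\|g^{(l)}\|_\partial=\sum_ib_ig_i,\qquad\sum_l\|g^{(l)}\|_{\rm in}=\|g\|_{\rm in},\qquad\sum_l\|g^{(l)}\|_{\rm rms}\le\sqrt\chi\,\|g\|_{\rm rms}.$$

Summing (5) over the colours proves the claim.

For the second choice, keep $g$ on each cluster independently with probability $p$, and set it to zero otherwise. A boundary edge $\{i,j\}$ then contributes at least $p(1-p)A_{ij}(g_i+g_j)$ in expectation. By (5) and Jensen's inequality,

$$p(1-p)\sum_ib_ig_i\le\sqrt p\,\|g\|_{\rm rms}+p\|g\|_{\rm in}.$$

Divide by $p$ and use $\sum_ib_ig_i\le2R$, which follows from (10) and (11).

**Step 4: combining the bounds.** By (10) and (11),

$$\|F\|_\partial\le\|S\|_\partial+\sum_ib_ih_2(r_i)\le\|S\|_\partial+\sum_ib_ig_i+2/R.$$

On an interior edge with $z_i\ne z_j$, we have $u_{ij}=(z_i-z_j)/|z_i-z_j|$, so Lemma 1 applies. Interior edges with $z_i=z_j$ contribute nothing. Thus (8), (10) and (12) give, after cancelling $\|g\|_{\rm in}$,

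$$\frac{\|S\|_{\rm rms}^2+\|g\|_{\rm rms}^2}{2\mu}+\|S\|_{\rm in}\le\|S\|_\partial+\sqrt\kappa\,\|g\|_{\rm rms}+\eta+\frac2R.$$

Insert $\|S\|_{\rm in}\ge L\|S\|_\partial-\|S\|_{\rm rms}$ and complete both squares. Since $\kappa\ge1$,

$$\varepsilon\|S\|_\partial\le\frac{\mu(1+\kappa)}2+\eta+\frac2R\le\mu\kappa+\eta+\frac2R.$$

Because $|z_i-S_i|\le R$, (11) gives $\|z\|_\partial\le\|S\|_\partial+2R$. By (9),

$$\|z\|_{\rm GTV}\le\frac2\varepsilon\Big(\mu\kappa+\eta+\frac2R\Big)+4R+\frac1{4\mu}.$$

Now set $\mu=1/\Psi$.

- If $\Psi=\varepsilon^{-3/4}$, use $p=\varepsilon^{1/2}$ and $R=\sqrt2\,\varepsilon^{-1/4}$. The bound is at most $(9/4+10\sqrt2)\Psi$.
- If $\Psi=\sqrt{\chi/\varepsilon}$, use $(\kappa,\eta)=(\chi,0)$ and $R=\sqrt{2/\varepsilon}$. The bound is at most $(9/4+6\sqrt2)\Psi$.

Both are below $18\Psi$. Multiplying by $\Gamma/2$ proves (b). ∎

## B Proof of Theorem 2

We work in the normalization (5)–(6), with $\phi$ the $\ell_1$ or Euclidean norm on $\mathbb R^2$. In both cases $|v|\le\phi(v)\le\sqrt2|v|$. We first reduce the task to networks with weighted nodes, and then give four such networks.

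**Step 1: prototypes.** A *prototype* consists of a partitioned weighted graph, a cluster-wise constant signal $\bar w$, errors $z_a\in\mathbb R^2$, and masses $\nu_a>0$ with $\sum_a\nu_a\le1/2$. It also specifies subgradients $u_{ba}=-u_{ab}\in\partial\phi((\bar w+z)_b-(\bar w+z)_a)$. The *force* on node $a$ is $f_a=\sum_bA_{ab}u_{ba}$. We require two properties.

- **(P1)** Every signal $y$ satisfies $L\|y\|_\partial\le(\sum_a\nu_a|y_a|^2)^{1/2}+\|y\|_{\rm in}$.
- **(P2)** For every node $a$ there is a quadratic $\ell_a$ with $\nabla^2\ell_a\succeq(2\nu_a/\mu)I$, $|\nabla\ell_a(0)|\le\nu_a/\mu$ and $\nabla\ell_a(z_a)=f_a$.

Two kinds of nodes satisfy (P2).

- A *spring* has $f_a=sz_a$ with $s\ge2\nu_a/\mu$. Take $\ell_a(y)=s|y|^2/2$.
- An *anchor* has $|z_a|\le1/4$ and $|f_a|\le\nu_a/(2\mu)$. Take $\ell_a(y)=(\nu_a/\mu)|y-z_a|^2+\langle f_a,y\rangle$.

**Lemma 2.** *Given a prototype and $M\ge1/\min_a\nu_a$, there is an instance of (5) with $M$ training nodes and the same cluster graph, for which (6) has a unique solution. The GTV error of this solution equals $\|z\|_{\rm GTV}$.*

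*Proof.* Let $m_a=\lceil\nu_aM\rceil$, so that $\nu_aM\le m_a\le2\nu_aM$ and $\sum_am_a\le M$. Attach $m_a-1$ leaves to $a$ by interior edges of weight $1+|f_a|$. Make $a$ and these leaves training nodes, each with loss $(\mu M/m_a)\,\ell_a(\cdot-\bar w_a)$. By (P2), these losses satisfy the first two conditions in (5). To reach $M$ training nodes, add isolated nodes to one cluster, each with loss $|\cdot-\bar w_i|^2/2$.

Next, attach to every training node $i$ an unobserved twin by an interior edge of weight $1$. Give the twin the loss $\mathcal L_i(2\bar w_i-\cdot)$. The pooled loss of each cluster is strictly convex and symmetric about $\bar w$. Hence $\bar w$ is the benchmark of Section 2.1.

For a signal $y$ on the enlarged graph, the triangle inequality gives

$$\Big(\sum_a\nu_a|y_a|^2\Big)^{1/2}\le\Big(\frac1M\sum_am_a|y_a|^2\Big)^{1/2}\le\|y\|_{\rm rms}+\sum_a\ \sum_{l\text{ training leaf of }a}|y_l-y_a|.$$

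The last sum is at most the GTV of $y$ on the new edges. So (P1) implies the third condition in (5).

Give the training leaves of $a$ the error $z_a$, the padding nodes the error $0$, and each twin the error of its neighbour. Then (7) holds. Indeed, each training leaf passes its term $f_a/m_a$ to $a$ through a subgradient in $\partial\phi(0)$, which contains the Euclidean unit ball. The total $f_a$ balances the prototype edges. Twin edges carry the subgradient zero.

The solution is unique on training nodes by strict convexity, and each twin must equal its neighbour. The new edges add no error. ∎

The masses below do not depend on $\mu$. Hence $M_0$ does not depend on $\lambda$.

**Step 2: three small prototypes.**

*Prototype I (either norm, any $\mu$).* Take one cluster with two nodes of mass $1/4$ and errors $\pm e_1/4$. Join them by an edge of weight $1/(8\mu)$, with subgradients $\pm e_1$. Both nodes are anchors, and (P1) is trivial. The error is

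$$\|z\|_{\rm GTV}=1/(16\mu). \tag{13}$$

*Prototype II (either norm, any $\mu$).* Take clusters $\{a,o\}$ and $\{q\}$, with $\nu_a=\varepsilon^2/8$ and $\nu_o=\nu_q=1/8$. Let $\beta=1/12$, $A_{aq}=\beta$ and $A_{ao}=\beta/L$. Set

$$z_a=\frac{4\mu\beta}{L\varepsilon}e_1,\qquad z_o=\frac{4\mu\beta}{L}e_1,\qquad z_q=-4\mu\beta e_1,$$

and let $\bar w_q-\bar w_a$ be a large positive multiple of $e_1$. Since $\varepsilon\le1$, we may take $u_{qa}=u_{ao}=e_1$. The forces on $a,o,q$ are $(\beta\varepsilon/L)e_1$, $(\beta/L)e_1$ and $-\beta e_1$. All three nodes are therefore springs.

Using $L-1/L\le2\varepsilon$, we get

$$L\|y\|_\partial\le\|y\|_{\rm in}+\beta\big(2\varepsilon\phi(y_a)+\phi(y_o)+2\phi(y_q)\big).$$

Property (P1) follows from the Cauchy–Schwarz inequality, since $2\beta^2\cdot8\,(4+1+4)=1$. The error is

$$\|z\|_{\rm GTV}\ge\beta|z_a|\ge\mu/(72\varepsilon). \tag{14}$$

*Prototype III ($\ell_1$ norm, $\varepsilon\le\mu\le1$).* Take the same clusters, with $\nu_o=\nu_q=1/8$. Let $\beta=1/48$, $A_{aq}=\beta$ and $A_{ao}=L\beta$. Set

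$$z_a=\big(1/(8\varepsilon),\,1/8\big),\qquad z_o=(0,1/4),\qquad z_q=0,$$

and let $\bar w_q-\bar w_a$ be a large positive multiple of $(1,1)$. The forces on $o$ and $q$ have length at most $2\sqrt2\beta<1/16$, so both nodes are anchors.

The force on $a$ is $f_a=\beta(-\varepsilon,L+1)$, and $\langle f_a,z_a\rangle=\beta L/8>0$. Hence

$$H=\frac{f_af_a^T}{\langle f_a,z_a\rangle}+I-\frac{z_az_a^T}{|z_a|^2}$$

is positive definite and satisfies $Hz_a=f_a$. Property (P2) holds at $a$ with $\ell_a(y)=y^THy/2$ and $\nu_a=\min\{1/8,\ \varepsilon\lambda_{\min}(H)/2\}$. Property (P1) follows as before from $L\|y\|_\partial\le\|y\|_{\rm in}+2\beta(\phi(y_o)+\phi(y_q))$. The error is at least $\beta/(8\varepsilon)=1/(384\varepsilon)$.

Use Prototype I for $\mu\le\varepsilon$, Prototype III for $\varepsilon\le\mu\le1$, and Prototype II for $\mu\ge1$. Multiplying by $\Gamma/2$ proves part (a).

For every $\mu$, the larger of (13) and (14) is at least $1/(34\sqrt\varepsilon)$. This proves part (b) when $\Theta<2^{15}$. From now on $\Theta\ge2^{15}$ and $\phi$ is Euclidean.

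**Step 3: Prototype IV.** Let $T\ge1$ be the largest integer with $2^{T^2+5T+9}\le\Theta$. Define

$$Q=2^T,\quad N=512(16Q)^T,\quad\beta=\frac1{256(T+1)},\quad\omega=\frac\beta{N^2},\quad\mu_0=Q^4\sqrt{\varepsilon/N},$$

$$\pi_k=32Q^2\varepsilon\,(16Q)^{T-k},\qquad r_k=\frac{Q^k}{\sqrt{N\varepsilon}}\qquad(0\le k\le T).$$

Then $QN\le\Theta$, so $Q^2N^2\varepsilon\le1$. It follows that

$$32Q^2\varepsilon\le\pi_k\le\pi_0=\frac{Q^2N\varepsilon}{16}\le\frac1N,\qquad r_0\ge1,\qquad\mu_0\le1. \tag{15}$$

We build a prototype for all $\mu\in[\mu_0,1]$. Let $v_k=e_1$ for even $k$ and $v_k=e_2$ for odd $k$.

*Nodes.* For each $x\in\{1,\dots,N\}^2$ there is a cluster with $\bar w=3r_Tx$ and the following nodes.

| Node | Error | Mass |
|---|---|---|
| $o$ | $0$ | $1/(16N^2)$ |
| $o^\pm$ | $\pm e_2/4$ | $1/(16N^2)$ |
| $a_k^\pm$, $0\le k\le T$ | $\pm r_kv_k$ | $\nu_k=\omega\mu_0\pi_k/(32Q^2r_k)$ |

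There are also $4N$ singleton clusters, called *terminals*, at $x=(0,j),(N+1,j),(j,0),(j,N+1)$ for $1\le j\le N$. Each has $\bar w=3r_Tx$, error $0$ and mass $1/(32N)$. The total mass is at most $3/16+1/8+(T+1)\beta/16<1/2$.

All edge weights below are given in units of $\omega$.

*Interior edges.* In each grid cluster, join

- each of $a_0^\pm$ to each of $o^\pm$, with weight $L/2$;
- each of $a_k^\pm$ to $o$, with weight $L$, for $k\ge1$;
- each of $a_k^\pm$ to each of $a_{k-1}^\pm$, with weight $L\pi_k/2$, for $k\ge1$. These four edges form the $k$th rhombus.

*Boundary edges.* If $x,x'$ are grid clusters and $x'-x$ is a positive multiple of $v_k$, join $a_k^+(x)$ to $a_k^-(x')$ with weight $1/N$. Also join $a_k^\pm(x)$ to the terminal reached from $x$ in direction $\pm v_k$. Choose this last weight so that the total boundary weight at $a_k^\pm(x)$ is $1$ for $k=0$ and $1+\pi_k$ for $k\ge1$.

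Colour the grid clusters by $x_1+x_2\bmod N$, and give the terminals one further colour. This is a proper colouring with $N+1\le QN\le\chi$ colours.

**Step 4: verification of (P2).** The nodes $o,o^\pm$ have weighted degree at most $4T\omega$. The terminals have weighted degree at most $2N(T+1)\omega$. In each case this is at most a quarter of the node's mass. Since $\mu\le1$, all these nodes are anchors.

Distinct clusters in a row or column are at least $3r_T$ apart. Hence every boundary edge at $a_k^\pm$ pulls exactly in direction $\pm v_k$. The components of the interior forces orthogonal to $v_k$ cancel in pairs. The force on $a_k^\pm$ is therefore $\pm\omega\varphi_kv_k$, where

$$\varphi_0=1-L\cos\alpha_0-L\pi_1\sin\alpha,$$

$$\varphi_k=1+\pi_k-L-L\pi_k\cos\alpha-L\pi_{k+1}\sin\alpha\qquad(1\le k\le T).$$

Here $\pi_{T+1}:=0$, and the acute angles are given by $\tan\alpha=1/Q$ and $\tan\alpha_0=1/(4r_0)$.

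For $0\le\tan\theta\le1$ we have $1-\cos\theta\ge\frac14\tan^2\theta$. Moreover, $\tan^2\alpha_0=\pi_0/Q^2$ and $L\pi_{k+1}\sin\alpha\le\pi_k/(8Q^2)$. With (15), we obtain for all $0\le k\le T$

$$\varphi_k\ge\frac{\pi_k}{4Q^2}-2\varepsilon-\frac{\pi_k}{8Q^2}\ge\frac{\pi_k}{16Q^2}.$$

Thus $\omega\varphi_k/r_k\ge2\nu_k/\mu_0\ge2\nu_k/\mu$, and every $a_k^\pm$ is a spring.

**Step 5: verification of (P1).** First let $y$ be a scalar signal. Define $\sigma_a$ by $\omega\sigma_a=\sum_bA_{ab}\operatorname{sign}(y_a-y_b)$, where the sum runs over the boundary edges at $a$. Then $\|y\|_\partial=\omega\sum_a\sigma_ay_a$.

Fix a grid cluster $x$ and $k\ge1$. Write $\sigma^\pm,y^\pm$ for the values at $a_k^\pm(x)$, so that $|\sigma^\pm|\le1+\pi_k$. Call $(x,k)$ *overloaded* if $|\sigma^++\sigma^-|>2$.

*Few pairs are overloaded.* On a grid line parallel to $v_k$, suppose that $m\ge1$ clusters have $\sigma^++\sigma^->2$. Their level-$k$ nodes are joined by $m(m-1)/2$ boundary edges of weight $1/N$. The two contributions of each such edge cancel when we sum $\sigma$ over these nodes. Hence

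$$2m<2m(1+\pi_k)-m(m-1)/N.$$

By (15), $m<1+2N\pi_k\le3$. The same argument applies to sums below $-2$. So at most $4N$ pairs are overloaded for each $k$.

*The other pairs are paid for by their rhombus.* If $(x,k)$ is not overloaded, the intervals

$$[-\pi_k,\pi_k],\qquad[\sigma^+-1,\ \sigma^++1],\qquad[-\sigma^--1,\ -\sigma^-+1]$$

intersect pairwise, so they have a common point $\theta$. Consequently,

$$\sigma^+y^++\sigma^-y^-=(\sigma^+-\theta)y^++(\sigma^-+\theta)y^-+\theta(y^+-y^-)\le|y^+|+|y^-|+\pi_k|y^+-y^-|.$$

The $k$th rhombus consists of two paths from $a_k^+$ to $a_k^-$. Its contribution to $\|y\|_{\rm in}$ is therefore at least $L\omega\pi_k|y^+-y^-|$.

For an overloaded pair we use the bound $(1+\pi_k)(|y^+|+|y^-|)$ instead. At level $0$ we use $|\sigma_a|\le1$. The terms $|y_a|$ with coefficient one are bounded along the remaining interior edges:

$$|y_{a_k^\pm}|\le|y_{a_k^\pm}-y_o|+|y_o|\quad(k\ge1),\qquad|y_{a_0^\pm}|\le\frac12\sum_{s\in\{+,-\}}\big(|y_{a_0^\pm}-y_{o^s}|+|y_{o^s}|\big).$$

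Each interior edge is used at most once. Multiplying by $L\omega$ and summing gives

$$L\|y\|_\partial\le\|y\|_{\rm in}+\sum_ad_a|y_a|.$$

At an anchor, $d_a$ is at most $L$ times the weighted degree, so $d_a\le\nu_a/2$. At the two nodes of an overloaded pair, $d_a\le2\omega\pi_k$. Elsewhere $d_a=0$. Since $\pi_kr_k=16^{-k}Q^2\sqrt{N\varepsilon}/16$,

$$\sum_a\frac{d_a^2}{\nu_a}\le\frac18+\sum_{k=1}^T8N\,\frac{4\omega^2\pi_k^2}{\nu_k}=\frac18+\frac{1024\,\beta Q^2}{N\mu_0}\sum_{k=1}^T\pi_kr_k\le\frac18+\frac{1024}{240}\beta\le\frac14.$$

By the Cauchy–Schwarz inequality, every scalar signal satisfies

$$L\|y\|_\partial\le\|y\|_{\rm in}+\tfrac12\Big(\sum_a\nu_ay_a^2\Big)^{1/2}.$$

For a vector signal $y$, apply this to $\langle\xi,y_a\rangle$ and average over $\xi$ uniform on the unit circle. We have $\mathbb E|\langle\xi,v\rangle|=(2/\pi)|v|$ and $|\langle\xi,y_a\rangle|\le|y_a|$. This gives the vector inequality with constant $\pi/4<1$, which proves (P1).

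**Step 6: the error.** The edges from $a_T^\pm$ to $o$ alone give

$$\|z\|_{\rm GTV}\ge2\beta r_T=2^{-4T-8}\beta\sqrt{N/\varepsilon}\qquad\text{for }\mu_0\le\mu\le1.$$

For $\mu\le\mu_0$, (13) is at least $2^{-4T-4}\sqrt{N/\varepsilon}$. For $\mu\ge1$, (14) is at least $\Psi/72$.

The choice of $T$ gives $N\ge2^{-3T-6}\Theta$ and $T\le\sqrt{\log_2\Theta}$. So in all three ranges the error is at least $2^{-O(T)}\sqrt{\Theta/\varepsilon}$, with an absolute implied constant. Lemma 2 and rescaling complete the proof of (b). ∎

## C Proof of Theorem 3

We first show that scalar interpolation does not amplify uniformly bounded errors. This makes $\bar w$ feasible in the last step of Algorithm 1. Throughout, $\delta=U/(2C)$, and $v$ is a Euclidean unit vector with $\phi(v)=\rho$.

**Step 1: interpolated distances.** Assumptions 1 and 2 imply $|y_l-\bar w_l|\le\delta$ for $l\in\mathcal M$. We claim that

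$$\big|\,t^{(j)}_i-|\bar w_i-y_j|\,\big|\le\delta\qquad(i\in\mathcal V,\ j\in\mathcal M). \tag{16}$$

Fix $j$ and write $t=t^{(j)}$. Put $q_i=t_i-|\bar w_i-y_j|$ and $s_i=\operatorname{sign}(q_i)(|q_i|-\delta)_+$. The signal $s$ vanishes on $\mathcal M$, so $t-s$ is feasible in step 2 of the algorithm.

Both $s_i$ and $q_i-s_i$ are nondecreasing functions of $q_i$, and $t-q$ is constant on clusters. Hence $\|t-s\|_{\rm in}=\|t\|_{\rm in}-\|s\|_{\rm in}$. Also, $\|t-s\|_\partial\le\|t\|_\partial+\|s\|_\partial$. Optimality of $t$ now gives $\|s\|_{\rm in}\le\|s\|_\partial$.

Applying (3) to the signal $s_iv$ gives $L\|s\|_\partial\le\|s\|_{\rm in}$. Since $L>1$, both quantities vanish. So $s$ is constant on each connected component. Each component meets $\mathcal M$, so $s=0$. This proves (16).

**Step 2: the upper bounds.** Every cluster contains a training node. Otherwise (3), applied to $v$ times its indicator, would show that it has no boundary edge. It would then contain a component disjoint from $\mathcal M$.

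Given $i$, choose a training node $j$ in its cluster. Using (16) twice,

$$|\bar w_i-y_{j(i)}|\le t^{(j(i))}_i+\delta\le t^{(j)}_i+\delta\le|\bar w_i-y_j|+2\delta\le3\delta.$$

Thus $\bar w$ is feasible in step 4 of the algorithm, and $z=\hat w-\bar w$ satisfies $|z_i|\le6\delta=3U/C$. Optimality gives $\|\hat w\|_{\rm GTV}\le\|\bar w\|_\partial$, so

$$\|z\|_{\rm in}\le\|\bar w\|_\partial-\|\hat w\|_\partial\le\|z\|_\partial\le12\delta\rho B.$$

Hence $\|z\|_{\rm GTV}\le12\rho BU/C$. Finally, apply (3) to a signal equal to $\pm v$ on each cluster, with independent uniform signs. Taking expectations gives $L\rho B\le K\sqrt M$. This proves (a).

**Step 3: the lower bound.** Take two clusters $\mathcal C_+$ and $\mathcal C_-$, joined by $M/2$ disjoint edges of weight $K/(L\rho\sqrt M)$. The $M$ endpoints are the training nodes, each with loss $C|w|^2$. Condition (3) holds because

$$L\|w\|_\partial\le\frac K{\sqrt M}\sum_{i\in\mathcal M}|w_i|\le K\|w\|_{\mathcal M}.$$

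Attach to every training node one unobserved leaf in the same cluster. For $\theta\in\{-1,1\}$, give the leaves in $\mathcal C_\pm$ the loss $C|w\mp2\theta\delta v|^2$. The benchmark is then $\pm\theta\delta v$ on $\mathcal C_\pm$, and every gradient at the benchmark has length $2C\delta=U$.

The two values of $\theta$ give identical observations. Their benchmarks are at GTV distance

$$\frac M2\cdot\frac{K}{L\rho\sqrt M}\cdot4\delta\rho=\frac\Gamma L.$$

By the triangle inequality, every method has expected error at least $\Gamma/(2L)$ for one value of $\theta$. ∎
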